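# When Does a Learning-Rate Sweep Surround the Minimizer? Gaussian Approximation and Persistence Across Constant Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Run stochastic gradient descent (SGD) on one data stream with every constant learning rate in $[\gamma_-,\gamma_+]$. We show that the convex hull of the last iterates misses the minimizer with probability $(\gamma_-/\gamma_+)^{b+o(1)}$. The result holds for nonlinear strongly convex problems, from any initialization, and needs only two moments of the gradient noise. The exponent $b$ depends only on the Hessian $A$ and the noise covariance $S$ at the minimizer. It is at most $3/16$, with equality if and only if $A$ and $S$ commute, as they do in correctly specified likelihood models. In dimension $d$ it is at least $1/(675d)$ regardless of conditioning, and the order $1/d$ is attained. The proof couples the whole sweep with a stationary Gaussian process indexed by the logarithm of the learning rate. The coupling also gives a functional central limit theorem and, in the commuting case, confidence intervals that remain valid when the learning rate is tuned on the same data.

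## 1 Introduction

SGD is seldom run with only one learning rate. One usually tries a range of rates on the same data and then selects or averages the outputs. The uncertainty of the result depends on the joint law of these runs.

Consider the problem

$$\theta^*=\arg\min_{\theta\in\mathbb R^d}G(\theta),\qquad G(\theta)=\mathbb E\,g(\theta,X).\tag{1}$$

Given i.i.d. data $X_1,X_2,\dots$ and a fixed initial point $\theta_0$, define for every $\gamma>0$

$$\theta_k(\gamma)=\theta_{k-1}(\gamma)-\gamma\nabla g(\theta_{k-1}(\gamma),X_k).\tag{2}$$

Put $A=\nabla^2G(\theta^*)$, $Z_k=\nabla g(\theta^*,X_k)$ and $S=\mathbb EZ_1Z_1^\top$. Wei et al. [2025] prove that $(\theta_n(\gamma)-\theta^*)/\sqrt\gamma$ is asymptotically $\mathcal N(0,\Gamma)$, where $A\Gamma+\Gamma A=S$, whenever $\gamma\to0$ and $n\gamma\ge\nu\log n$ for a suitable $\nu$. At a given $n$, their theorem covers learning rates that differ by a factor of almost $n$, but it treats them one at a time.

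Each of these runs is approximately centered at $\theta^*$, so we ask: **do the runs of a sweep surround $\theta^*$, and how likely are they to fail to do so?** Surrounding $\theta^*$ means that some weighted average of the last iterates equals $\theta^*$ exactly. Equivalently, the range of the runs covers every linear functional of $\theta^*$.

The simplest example indicates what kind of problem this is. For $g(\theta,X)=(\theta-X)^2/2$ and $\theta_0=\theta^*=0$,

$$\theta_n(\gamma)=\gamma\sum_{k=0}^{n-1}(1-\gamma)^kX_{n-k}.$$

The sum is a Kac polynomial in $1-\gamma$, and the sweep fails when this polynomial has no zero in an interval. For a general loss, $\theta_n(\gamma)$ is a vector-valued, nonlinear function of the data. The failure probability is polynomially small in $\gamma_+/\gamma_-$, so weak convergence does not determine it.

### 1.1 Contributions

- **The exact rate of failure.** The probability of missing $\theta^*$ is $(\gamma_-/\gamma_+)^{b(A,S)+o(1)}$ (Theorem 4.1). Neither the nonlinearity of the loss nor the tails of the noise affect the exponent.
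- **Sharp bounds on the exponent.** We prove $1/(675d)\le b(A,S)\le3/16$. The upper bound is attained exactly when $AS=SA$, and the lower bound is optimal up to a constant (Theorem 4.2).
- **A Gaussian approximation of the whole sweep.** We prove a functional central limit theorem (CLT) in $\log\gamma$ (Theorem 3.2). It follows from a coupling that is strong enough to transfer polynomially small probabilities under two moments (Theorem 3.4).

### 1.2 Other related works

**Constant learning rates.** The small-step Gaussian limit goes back to Pflug [1986]. Quantitative versions appear in Wei et al. [2025], Wang et al. [2026] and Seo [2026], and Keslin and Wu [2026] approximate the trajectory in time. Dieuleveut et al. [2020] combine two rates to reduce bias, and Li et al. [2026] study derivative recursions of SGD. We know of no earlier limit theorem for the last iterate as a random function of $\log\gamma$.

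**Persistence.** Dembo et al. [2002] showed that the probability that a Kac polynomial has no real zero has a universal exponent when the coefficients have all moments. Ghosal and Mukherjee [2024] reduced the assumption to finite variance. Both papers treat linear forms in independent scalars, and we borrow from them the division into logarithmic blocks. Theorem 4.1 extends the part of this universality that concerns zeros just below $1$ to nonlinear recursions in $\mathbb R^d$. The value $3/16$ for the scalar Gaussian problem is due to Poplavskyi and Schehr [2018] and FitzGerald et al. [2022], and we use it as an input. Feldheim et al. [2021] study existence and continuity of scalar Gaussian exponents.

**Convex hulls.** Wendel [1962] treats independent symmetric points, and Kabluchko [2026] treats Ornstein–Uhlenbeck processes. Kuchibhotla et al. [2024] build confidence regions from estimators computed on disjoint subsamples. Wortsman et al. [2022] average models from a hyperparameter sweep.

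### 1.3 Notation

We write $|\cdot|$ for Euclidean and operator norms, $\|X\|_2=(\mathbb E|X|^2)^{1/2}$, and $\varrho(t)=\operatorname{sech}(t/2)$. Positive constants $c,C$ may depend on the model and change between lines. Subscripts indicate further dependence. The dimension is fixed as $n\to\infty$.

## 2 Moment bounds across learning rates

**Assumption 2.1** (Strong convexity). *The function $G$ is differentiable and $\mu$-strongly convex, and it is twice differentiable at $\theta^*$.*

**Assumption 2.2** (Stochastic Lipschitz continuity). *Each $g(\cdot,x)$ is continuously differentiable, and $\mathbb E\nabla g(\theta,X)=\nabla G(\theta)$. The matrix $S$ is finite and positive definite, and*

$$\|\nabla g(\theta,X)-\nabla g(\theta',X)\|_2\le L_2|\theta-\theta'|\quad\text{for all }\theta,\theta'.$$

**Assumption 2.3** (Range of the sweep). *The rates $\gamma_-<\gamma_+$ depend on $n$, with $\gamma_+\to0$ and $n\gamma_-\ge\nu\log n$ for some $\nu>1/(2\mu)$.*

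These are essentially the conditions of the CLT in Wei et al. [2025] with $p=2$, without their local Lipschitz condition on the Hessian. They are assumed throughout Sections 2–4. Put

$$T=\log(\gamma_+/\gamma_-),\qquad\gamma_t=\gamma_-e^t,\qquad U_n(t)=\frac{\theta_n(\gamma_t)-\theta^*}{\sqrt{\gamma_t}}.$$

We first control the runs whose rates lie within a factor $e$ of a base rate $\gamma$. Let $H$ be the Sobolev space $H^{3/4}([0,1];\mathbb R^d)$, with norm

$$\|\phi\|_H^2=\int_0^1|\phi(t)|^2dt+\int_0^1\!\!\int_0^1\frac{|\phi(t)-\phi(t')|^2}{|t-t'|^{5/2}}\,dt\,dt'.$$

It embeds compactly in the continuous functions. Starting from a deterministic $\phi_0\in H$, the rescaled form of (2) is

$$\phi_k(t)=\phi_{k-1}(t)-\sqrt\gamma\,e^t\,\nabla g\big(\theta^*+\sqrt\gamma\,\phi_{k-1}(t),X_k\big),\qquad t\in[0,1].\tag{3}$$

**Lemma 2.4** (Regularity in the learning rate). *Fix $\alpha\in(1/\nu,2\mu)$. For all small $\gamma$ and all $m$,*

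$$\mathbb E\|\phi_m\|_H^2\le C\big(1+e^{-\alpha\gamma m}\|\phi_0\|_H^2\big).\tag{4}$$

*If moreover $\gamma m\le1$, then*

$$\mathbb E\|\phi_m-\phi_0\|_H^2\le C\gamma m\big(1+\|\phi_0\|_H^2\big).\tag{5}$$

## 3 Functional CLT and Gaussian coupling

### 3.1 Linear approximation and the limit process

Define

$$\bar\phi_m(t)=e^{-\gamma e^tmA}\phi_0(t)-\sqrt\gamma\,e^t\sum_{k=1}^me^{-\gamma e^t(m-k)A}Z_k.$$

The next lemma is a version of the linearization in Wei et al. [2025] that is uniform in the learning rate.

**Lemma 3.1** (Uniform linear approximation). *Fix $\kappa<\infty$. As $\gamma\to0$, we have $\mathbb E\sup_t|\phi_m(t)-\bar\phi_m(t)|\to0$, uniformly over $m\le\kappa/\gamma$ and $\|\phi_0\|_H\le\kappa$.*

Let $W$ be a two-sided standard Brownian motion in $\mathbb R^d$. Define the stationary process

$$Y(t)=\int_{\mathbb R}K(t-u)\,dW_u,\qquad K(x)=e^{x/2}\exp(-e^xA)\,S^{1/2}.\tag{6}$$

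In an orthonormal eigenbasis of $A$ with eigenvalues $\lambda_1,\dots,\lambda_d$, direct integration gives

$$\mathbb E\big[Y(t)Y(0)^\top\big]_{kl}=\frac{S_{kl}\,e^{t/2}}{\lambda_ke^t+\lambda_l}=\frac{S_{kl}}{2\sqrt{\lambda_k\lambda_l}}\;\varrho\Big(t+\log\frac{\lambda_k}{\lambda_l}\Big).\tag{7}$$

In particular $Y(0)\sim\mathcal N(0,\Gamma)$. If $AS=SA$, then $S_{kl}=0$ whenever $\lambda_k\ne\lambda_l$, and the covariance is $\varrho(t)\Gamma$.

**Theorem 3.2** (Functional CLT). *If $T$ is fixed, then $U_n\Rightarrow Y$ in $C([0,T];\mathbb R^d)$.*

**Corollary 3.3** (Inference after tuning). *Let $T$ be fixed and $AS=SA$. For any data-dependent $\hat\gamma\in[\gamma_-,\gamma_+]$, any $v\ne0$ and any $z>0$,*

$$\limsup_n\mathbb P\Big(|v^\top(\theta_n(\hat\gamma)-\theta^*)|>z\sqrt{\hat\gamma\,v^\top\Gamma v}\Big)\le2(1-\Phi(z))+\frac T{2\pi}e^{-z^2/2}.$$

For example, $z=2.6$ gives asymptotic coverage of at least 95% after arbitrary tuning over three decades.

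### 3.2 A coupling with localized failures

When $T\to\infty$, we allow the approximation to fail somewhere and control how far a failure spreads. The observations whose age is between $1/\gamma_{j+1}$ and $1/\gamma_j$ are matched with the increments of $W$ on $[j,j+1]$. The event $F_{ij}$ below records that this part of the randomness spoils the approximation on $[i,i+1]$.

**Theorem 3.4** (Coupling). *Let $T=T_n$ be a positive integer, bounded or not, and fix $\epsilon,\delta>0$. For all large $n$, the data and $W$ can be constructed on one probability space, with a filtration $(\mathcal F_j)_{j\in\mathbb Z}$ and events $F_{ij}\in\mathcal F_j$ for $0\le i<T$ and $j\in\mathbb Z$, such that:*

1. *the increments of $W$ on $[j,j+1]$ are $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$;*
2. *$\mathbb P(F_{ij}\mid\mathcal F_{j-1})\le\epsilon e^{-|i-j|/2}$;*
3. *for each $i$, outside $\bigcup_jF_{ij}$ we have $\sup_{t\in[i,i+1]}|U_n(t)-Y(t)|\le\delta$.*

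## 4 Sharp rate for the probability of missing the minimizer

Let $\mathcal T\subset[0,T]$ be a deterministic closed set with $\sup_{t\in[0,T]}\operatorname{dist}(t,\mathcal T)\to0$. It may be the whole interval, or a finite grid whose mesh tends to zero arbitrarily slowly. Define

$$\mathcal H_n=\operatorname{conv}\{\theta_n(\gamma_t):t\in\mathcal T\},$$

$$p_v(s)=\mathbb P\big(v^\top Y>0\text{ on }[0,s]\big),\qquad p(s)=\sup_{|v|=1}p_v(s).$$

**Theorem 4.1** (Probability of a miss). *The limit $b(A,S)=\lim_{s\to\infty}s^{-1}\log(1/p(s))$ exists. If $\gamma_+/\gamma_-\to\infty$, then*

$$\mathbb P(\theta^*\notin\mathcal H_n)=(\gamma_-/\gamma_+)^{\,b(A,S)+o(1)}.$$

**Theorem 4.2** (The exponent). *For all positive definite $d\times d$ matrices $A$ and $S$,*

$$\frac1{675\,d}\le b(A,S)\le\frac3{16},\qquad\text{and}\qquad b(A,S)=\frac3{16}\iff AS=SA.$$

*For every $d$ there are $A,S$ with $b(A,S)\le C_0/d$, where $C_0$ is an absolute constant.*

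**Remark** (The commuting case). The matrices commute when $d=1$, for correctly specified regular likelihoods ($S=A$), and for homoscedastic least squares ($S=\sigma^2A$). With $\gamma_-=\nu\log n/n$ and $\gamma_+=1/\log n$, we then have, in every dimension,

$$\mathbb P(\theta^*\notin\mathcal H_n)=n^{-3/16+o(1)}.$$

By Wendel's formula, $k$ independent symmetric points miss their center with probability $2^{-k+o(k)}$. On the exponential scale, one more independent run is therefore worth widening the sweep by a factor $2^{16/3}\approx40$. If $A$ and $S$ do not commute, the factor is strictly larger.

**Remark** (Why two moments suffice). In Theorem 3.4, spoiling $2r$ units of $\log\gamma$ has probability at most of order $\epsilon e^{-r/2}$. This is a cost of $1/4$ per unit, while the Gaussian process stays in a half-space at a cost of at most $3/16$ per unit. The inequality $3/16<1/4$ keeps heavy tails from changing the exponent.

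**Remark** (Scope). Summing (4) over unit intervals shows that $\mathcal H_n$ has diameter $O_{\mathbb P}(\sqrt{\gamma_+})$. It is thus a shrinking confidence region that needs no covariance estimate, although its coverage approaches one slowly. We determine only the exponent of the miss probability, and we have no closed form for it when $AS\ne SA$.

## 5 Logistic regression

Logistic regression is the example in Wei et al. [2025], who note that $A=S$ there. Its objective is not globally strongly convex, but for bounded covariates the result extends by localization.

**Corollary 5.1.** *Let $g(\theta,(x,y))=\log(1+e^{-yx^\top\theta})$, where $y\in\{\pm1\}$ follows the logistic model with parameter $\theta^*$. Suppose that $x$ is bounded and $\mathbb Exx^\top$ is positive definite. If $\gamma_+\log n\to0$, $n\gamma_-/\log n\to\infty$ and $\gamma_+/\gamma_-\to\infty$, then for every $\theta_0$,*

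$$\mathbb P(\theta^*\notin\mathcal H_n)=(\gamma_-/\gamma_+)^{3/16+o(1)}.$$

## A Technical appendix

Take $\theta^*=0$ throughout. For an interval $I$, write $Y_I(t)=\int_IK(t-u)\,dW_u$. Put $Y_j=Y_{[j,j+1)}$ and $\omega_j=\sup_{u\in[j,j+1]}|W_u-W_j|$. The $\omega_j$ are i.i.d. with Gaussian tails. Since $|K(x)|+|K'(x)|\le Ce^{-|x|/2}$, integration by parts gives

$$|Y_j(t)|\le C_1e^{-|t-j|/2}\omega_j.\tag{8}$$

### A.1 Proof of Lemma 2.4

Fix $t,t'\in[0,1]$. Put $x_k=\phi_k(t)$, $x_k'=\phi_k(t')$, $y_k=x_k-x_k'$ and $h=|t-t'|$. Let $\Delta x,\Delta y$ be the increments from $k$ to $k+1$, and let $\mathbb E_k$ condition on $X_1,\dots,X_k$. We have

$$\Delta y=-\sqrt\gamma e^t\big[\nabla g(\sqrt\gamma x_k,X_{k+1})-\nabla g(\sqrt\gamma x_k',X_{k+1})\big]-\sqrt\gamma(e^t-e^{t'})\nabla g(\sqrt\gamma x_k',X_{k+1}).$$

Assumptions 2.1 and 2.2 give

$$\begin{aligned}
\langle x_k,\mathbb E_k\Delta x\rangle&\le-\mu\gamma|x_k|^2,&\langle y_k,\mathbb E_k\Delta y\rangle&\le-\mu\gamma|y_k|^2+C\gamma h|y_k||x_k'|,\\
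|\mathbb E_k\Delta x|&\le C\gamma|x_k|,&|\mathbb E_k\Delta y|&\le C\gamma(|y_k|+h|x_k'|),\\
\mathbb E_k|\Delta x|^2&\le C\gamma+C\gamma^2|x_k|^2,\quad&\mathbb E_k|\Delta y|^2&\le C\gamma^2|y_k|^2+C\gamma h^2(1+|x_k'|^2).
\end{aligned}\tag{9}$$

Fix $\alpha'\in(\alpha,2\mu)$. For small $\gamma$, Young's inequality yields

$$\mathbb E|x_{k+1}|^2\le(1-\alpha'\gamma)\mathbb E|x_k|^2+C\gamma,$$

$$\mathbb E|y_{k+1}|^2\le(1-\alpha'\gamma)\mathbb E|y_k|^2+C\gamma h^2(1+\mathbb E|x_k'|^2).$$

Iterating,

$$\mathbb E|x_m|^2\le e^{-\alpha'\gamma m}|x_0|^2+C,\qquad\mathbb E|y_m|^2\le e^{-\alpha'\gamma m}|y_0|^2+Ch^2\big(1+\gamma me^{-\alpha'\gamma m}|x_0'|^2\big).\tag{10}$$

Since $h^{2-5/2}$ is integrable on $[0,1]^2$, integrating (10) proves (4).

For (5), split $x_m-x_0$ and $y_m-y_0$ into predictable and martingale parts. When $\gamma m\le1$, (9) and (10) give

$$\mathbb E|x_m-x_0|^2\le C\gamma m(1+|x_0|^2),\qquad\mathbb E|y_m-y_0|^2\le C\gamma m\big(|y_0|^2+h^2(1+|x_0'|^2)\big).$$

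Integrating these bounds proves (5). ∎

### A.2 Proof of Lemma 3.1

For fixed $t$, the difference $r_k=\phi_k-\bar\phi_k$ satisfies $r_0=0$ and $r_k=e^{-\gamma e^tA}r_{k-1}+a_k+d_k$, where

$$a_k=(\mathbf I_d-e^{-\gamma e^tA})\phi_{k-1}-\sqrt\gamma e^t\nabla G(\sqrt\gamma\phi_{k-1}),$$

$$d_k=-\sqrt\gamma e^t\big[\nabla g(\sqrt\gamma\phi_{k-1},X_k)-Z_k-\nabla G(\sqrt\gamma\phi_{k-1})\big].$$

By (10), $\mathbb E|\phi_k(t)|^2\le C_\kappa$. The $d_k$ are martingale differences with $\mathbb E|d_k|^2\le C_\kappa\gamma^2$.

The map $\nabla G$ is Lipschitz and differentiable at $0$. Hence $|\nabla G(\theta)-A\theta|\le\eta|\theta|+C_\eta|\theta|^2$ for every $\eta>0$, and so $\mathbb E|a_k|\le C_\kappa(\eta\gamma+C_\eta\gamma^{3/2})$. Summing over $k\le m\le\kappa/\gamma$ gives

$$\sup_t\mathbb E|r_m(t)|\le C_\kappa(\eta+C_\eta\sqrt\gamma).$$

Thus $\mathbb E\|r_m\|_{L^1[0,1]}\to0$ uniformly.

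The matrices $e^{-\gamma e^tkA}$ are bounded and Lipschitz in $t$, uniformly in $k$. Together with the independence of the $Z_k$, this gives $\mathbb E\|\bar\phi_m\|_H^2\le C_\kappa$. By (4), also $\mathbb E\|r_m\|_H\le C_\kappa$. Compactness of the embedding of $H$ gives Ehrling's inequality: for every $\eta'>0$,

$$\sup_t|r(t)|\le\eta'\|r\|_H+C_{\eta'}\|r\|_{L^1}.$$

Take expectations, let $\gamma\to0$, and then let $\eta'\to0$. ∎

### A.3 Proofs of the coupling and the functional CLT

*Proof of Theorem 3.4.* Fix an integer $r\ge1$, to be chosen at the end. The constants $C_\epsilon$ below do not depend on $r$, $i$ or $n$, once $n$ is large.

**Step 1: construction.** Put $n_j=n-\lfloor1/\gamma_j\rfloor$ for $-r\le j\le T+r$, and put $n_{-r-1}=0$ and $n_{T+r+1}=n$. Stage $j$ consists of the $m_j=n_{j+1}-n_j$ steps $n_j<k\le n_{j+1}$. For large $n$, we have $\gamma_jm_j\le1$ for $j\ge-r$, and $\gamma_jm_j\ge1/2$ for $-r\le j<T+r$.

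For $-r\le j<T+r$, step $k$ lies in stage $j$ exactly when $u_k=-\log(\gamma_-(n-k+1))$ lies in $[j,j+1)$. For $u\in[j,j+1]$ define

$$B_j(u)=-\sum_{k\text{ in stage }j,\ u_k\le u}\frac{S^{-1/2}Z_k}{\sqrt{n-k+1}}.$$

The law of $B_j(j+\cdot)$ depends only on $\gamma_j$. By the Lindeberg invariance principle, it converges to Brownian motion as $\gamma_j\to0$. Since $\gamma_j\le\gamma_+e^r\to0$, we can couple stage $j$ with the increments of $W$ on $[j,j+1]$ so that

$$\sup_{u\in[j,j+1]}|B_j(u)-(W_u-W_j)|\to0\quad\text{in probability, uniformly in }j.\tag{11}$$

Use independent couplings for different $j$. Draw all remaining data and Brownian increments independently. Let $\mathcal F_j$ be generated by the stages and Brownian increments with index at most $j$. Property 1 holds.

**Step 2: size of the iterates.** Fix $i$. Put $\phi^{(j)}(t)=\theta_{n_j}(\gamma_ie^t)/\sqrt{\gamma_i}$ for $t\in[0,1]$, and $N_j=1+\|\phi^{(j)}\|_H$. Both are $\mathcal F_{j-1}$-measurable. Since $\alpha\nu>1$, we have $e^{-\alpha\gamma_in_{-r}}|\theta_0|^2/\gamma_i\to0$ uniformly in $i$. Lemma 2.4 therefore gives

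$$\begin{aligned}
\mathbb E[N_{j+1}^2\mid\mathcal F_{j-1}]&\le C,&&j=-r-1,\\
\mathbb E[N_{j+1}^2\mid\mathcal F_{j-1}]&\le C\big(1+\exp(-\alpha e^{i-j}/2)N_j^2\big),&&-r\le j<i,\\
\mathbb E\big[\|\phi^{(j+1)}-\phi^{(j)}\|_H^2\mid\mathcal F_{j-1}\big]&\le Ce^{i-j}N_j^2,&&i\le j\le T+r.
\end{aligned}$$

For these $j$, include in $F_{ij}$ the event that the variable inside the expectation exceeds $3\epsilon^{-1}e^{|i-j|/2}$ times the right side. For every $j\in\mathbb Z$, also include the event $\{\omega_j^2>3\epsilon^{-1}e^{|i-j|/2}\mathbb E\omega_0^2\}$. By Markov's inequality, each of these events has conditional probability at most $\epsilon e^{-|i-j|/2}/3$.

Suppose that none of them occurs. The numbers $z_j=e^{-(i-j)/2}N_j^2$ then satisfy $z_{-r}\le C_\epsilon$ and

$$z_{j+1}\le C_\epsilon+C_\epsilon e^{(i-j)/2}\exp(-\alpha e^{i-j}/2)\,z_j,\qquad-r\le j<i.$$

The coefficient of $z_j$ is bounded by $C_\epsilon$, and it is at most $1/2$ once $i-j$ exceeds a constant depending on $\epsilon$. Hence, for some constant $C_\epsilon^*$,

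$$N_j\le C_\epsilon^*e^{(i-j)/4},\qquad-r\le j\le i.\tag{12}$$

For $j\ge i$, we have $\|\phi^{(j+1)}-\phi^{(j)}\|_H\le C_\epsilon e^{-(j-i)/4}N_j$. The product $\prod_{l\ge0}(1+C_\epsilon e^{-l/4})$ converges. After increasing $C_\epsilon^*$, we get

$$N_j\le C_\epsilon^*\quad(j\ge i),\qquad\|\phi^{(T+r+1)}-\phi^{(i+r)}\|_H\le C_\epsilon e^{-r/4}.\tag{13}$$

Finally, (8) and the bounds on $\omega_j$ give

$$\sup_{t\in[i,i+1]}|Y(t)-Y_{[i-r,i+r)}(t)|\le C_\epsilon e^{-r/4}.\tag{14}$$

**Step 3: the stages near $i$.** For $t\in[i,i+1]$ put

$$V_j(t)=\gamma_t^{-1/2}e^{-\gamma_t(n-n_j+1)A}\,\theta_{n_j}(\gamma_t).$$

Let $i-r\le j<i+r$, so that $\gamma_im_j\le e^r$. Condition on $\mathcal F_{j-1}$ and suppose $N_j\le C_\epsilon^*e^{r/4}$. Lemma 3.1 gives

$$V_{j+1}(t)-V_j(t)=-\sqrt{\gamma_t}\sum_{k\text{ in stage }j}e^{-\gamma_t(n-k+1)A}Z_k+o_{\mathbb P}(1)=\int K(t-u)\,dB_j(u)+o_{\mathbb P}(1).$$

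By (11) and integration by parts, this equals $Y_j(t)+o_{\mathbb P}(1)$. The errors are in the supremum norm over $t$, and they are uniform in $i$, $j$ and the conditioning. For these $j$, include in $F_{ij}$ the event

$$\Big\{N_j\le C_\epsilon^*e^{r/4},\ \sup_{[i,i+1]}|V_{j+1}-V_j-Y_j|>\frac\delta{4r}\Big\}.$$

For large $n$, its conditional probability is at most $\epsilon e^{-r/2}/3$. This proves property 2.

**Step 4: conclusion.** Work on $[i,i+1]$ and outside $\bigcup_jF_{ij}$. By (12) and (13), the bound on $N_j$ in Step 3 holds. Telescoping gives

$$|V_{i+r}-V_{i-r}-Y_{[i-r,i+r)}|\le\delta/2.$$

Since $A\succeq\mu\mathbf I_d$, (12) gives $|V_{i-r}|\le C_\epsilon e^{r/4}\exp(-\mu e^r)$. Since $\gamma_t(n-n_{i+r}+1)\le Ce^{-r}$, (13) gives $|V_{i+r}-U_n|\le C_\epsilon e^{-r/4}$. Together with (14),

$$|U_n-Y|\le\delta/2+C_\epsilon e^{-r/4}.$$

Choosing $r$ large proves property 3. ∎

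*Proof of Theorem 3.2.* Round $T$ up to an integer. Theorem 3.4 gives $\mathbb P(\sup_{[0,T]}|U_n-Y|>\delta)\le CT\epsilon$ for large $n$, and $\epsilon,\delta$ are arbitrary. ∎

*Proof of Corollary 3.3.* The process $\xi=v^\top Y/\sqrt{v^\top\Gamma v}$ has covariance $\varrho$, and $-\varrho''(0)=1/4$. By Rice's formula, its expected number of upcrossings of $z$ on $[0,T]$ is $Te^{-z^2/2}/(4\pi)$. Add the same term for $-\xi$ and the probability that $|\xi(0)|\ge z$, then apply Theorem 3.2. ∎

### A.4 Two Gaussian lemmas

**Lemma A.1.** *A centered stationary Gaussian process $\xi$ with covariance $\varrho$ satisfies $\mathbb P(\xi>0\text{ on }[0,s])=e^{-3s/16+O(1)}$.*

*Proof.* Let $f(x)=\sum_{k\ge0}a_kx^k$ with i.i.d. standard normal $a_k$. FitzGerald et al. [2022, Sections 1 and 3.1] prove that $f$ has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a positive constant times $\epsilon^{3/8}$. The process $\varrho(t)f(\tanh(t/2))$ has covariance $\varrho$. In the variable $t$, the interval has length $2\log((1-\epsilon)/\epsilon)$. ∎

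If $v$ is an eigenvector of $A$, then $v^\top Y$ has correlation $\varrho$ by (7). Hence

$$p(s)\ge ce^{-3s/16}.\tag{15}$$

Write $\Lambda(x)=\sqrt{\log(1/x)}$. The next lemma adapts the Cameron–Martin argument for persistence probabilities; see Aurzada and Dereich [2013].

**Lemma A.2** (Shifts).

(a) *Adding a drift $h(u)\,du$ to $dW_u$ changes $\Lambda(\mathbb P(E))$ by at most $\|h\|_{L^2}$, for any event $E$ determined by $W$.*

(b) *There are $\beta\in(0,1/2]$ and vectors $w_v$, bounded over $|v|=1$, with the following property. If $\psi>0$ is square integrable and $\log\psi$ is $\beta$-Lipschitz, then the drift $w_v\psi$ raises $v^\top Y$ by at least $\psi$ everywhere. Consequently,*

$$\Lambda(p_v(s))\le\Lambda\big(\mathbb P(v^\top Y>-\psi\text{ on }[0,s])\big)+C\|\psi\|_{L^2}.\tag{16}$$

*Proof.* (a) By the Cameron–Martin formula and Hölder's inequality, the shifted probability is at most $\mathbb P(E)^{1-1/q}\exp((q-1)\|h\|_{L^2}^2/2)$ for every $q>1$. Optimize over $q$, and then reverse the shift.

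(b) The matrix $\int K=\sqrt\pi A^{-1/2}S^{1/2}$ is invertible. Choose bounded $w_v$ with $v^\top(\int K)w_v=2$. For small $\beta$,

$$\int v^\top K(x)w_v\,\psi(t-x)\,dx\ge\psi(t)\Big(2-C\int|K(x)|(e^{\beta|x|}-1)\,dx\Big)\ge\psi(t).$$

Inequality (16) now follows from (a). ∎

### A.5 Proof of Theorem 4.1

Put $P_n=\mathbb P(\theta^*\notin\mathcal H_n)$. Let $\underline b$ and $\bar b$ be the lower and upper limits of $s^{-1}\log(1/p(s))$. By monotonicity of $p$, they may be computed along integers. By (15), $\bar b\le3/16$. We prove

$$\bar b\le\liminf_n\frac{\log(1/P_n)}T\le\limsup_n\frac{\log(1/P_n)}T\le\underline b,\tag{17}$$

which gives both assertions. Every pair $(A,S)$ arises from a quadratic loss, so $b(A,S)$ is then defined for all pairs.

**Upper bound on $P_n$.** We may assume $\bar b>0$. Fix $0<a<\bar b$, and define

$$Q(s)=\mathbb P\big(\text{for some unit }v,\ v^\top Y\ge-4/s\text{ on }[0,s]\big).$$

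We have $\mathbb P(\sup_{[0,s]}|Y|>s)\le Cse^{-cs^2}$. Off this event, $v$ can be replaced by a point of an $s^{-2}$-net of the sphere, at the price of lowering the barrier to $-5/s$. Apply (16) at each net point with $\psi(t)=6s^{-1}e^{-\beta\operatorname{dist}(t,[0,s])}$, whose norm is $O(s^{-1/2})$. Using (15), we obtain $Q(s)\le Cs^{2d}p(s)$.

Put $M=\lceil\sqrt s\rceil$, $\ell=s+2M$ and $\rho=e^{-a\ell}$. There are arbitrarily large integers $s$ with $Q(s)\le\rho/2$. Fix a large one. For $0\le q<J=\lfloor T/\ell\rfloor$, define the block $I_q=[q\ell,(q+1)\ell)$ and its core $I_q^\circ=[q\ell+M,(q+1)\ell-M]$.

Apply Theorem 3.4 on $[0,J\ell]$ with $\delta=1/s$ and $\epsilon=e^{-\ell^{3/2}}$. For $|i-j|\ge M$, enlarge $F_{ij}$ by the event $\{\omega_j>|i-j|^2\}$. This event has probability at most $Ce^{-c|i-j|^4}$, so property 2 still holds with $2\epsilon$. If none of the added events with $i\in I_q$ occurs, then (8) gives

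$$|Y-Y_{I_q}|\le C\sum_{l\ge M}l^2e^{-l/2}\le1/s\quad\text{on }I_q^\circ.\tag{18}$$

Define

$$E_q=\{\text{for some unit }v,\ v^\top Y_{I_q}\ge-2/s\text{ on }\mathcal T\cap I_q^\circ\}.$$

This event depends only on the increments of $W$ in $I_q$. By (18), the continuity of $Y$ and the mesh condition on $\mathcal T$, for large $n$ and all $q$,

$$\mathbb P(E_q)\le Q(s)+C\ell\epsilon+o(1)\le\rho.$$

Assign each $j\in\mathbb Z$ to the block containing it. Assign $j<0$ to block $0$, and $j\ge J\ell$ to block $J-1$. Let $\mathcal G_q$ be generated by the $\mathcal F_j$ assigned to blocks $0,\dots,q$, with $\mathcal G_{-1}$ trivial.

Let $R_q$ be the largest value of $1+|q'-q|$ such that some $F_{ij}$ occurs with $i\in I_{q'}$ and $j$ assigned to block $q$. Put $R_q=0$ if no such event occurs. Both $R_q$ and $E_q$ are $\mathcal G_q$-measurable, and $E_q$ is independent of $\mathcal G_{q-1}$. Summing property 2 gives

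$$\mathbb P(R_q\ge r\mid\mathcal G_{q-1})\le C\ell\epsilon\,e^{-(r-2)\ell/2},\qquad r\ge1.$$

Because $a<1/5$ and $s$ is large,

$$\mathbb E\big[\rho^{-\mathbf 1_{E_q}-2R_q}\mid\mathcal G_{q-1}\big]\le2+C\ell\epsilon\,e^{6\ell/5}\sum_{r\ge1}e^{-r\ell/10}\le3.\tag{19}$$

Suppose $\theta^*\notin\mathcal H_n$. Then $v^\top U_n\ge0$ on $\mathcal T$ for some unit $v$. By property 3 and (18), for each $q$ either $E_q$ occurs or some $F_{ij}$ with $i\in I_q$ occurs. The second alternative holds for at most $2\sum_qR_q$ blocks. Hence $\sum_q(\mathbf 1_{E_q}+2R_q)\ge J$.

Markov's inequality and (19) now give $P_n\le(3\rho)^J$. Thus $\liminf_nT^{-1}\log(1/P_n)\ge a-\ell^{-1}\log3$. Letting $s\to\infty$ and then $a\uparrow\bar b$ proves the first inequality in (17).

**Lower bound on $P_n$.** Fix $a>\underline b$. There are arbitrarily large integers $s$, each with a unit vector $v$, such that $p_v(s)\ge e^{-as}$. We turn this event into one that can be repeated on consecutive blocks.

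For $k\in\mathbb Z$ put $\Omega_k=C_1\sum_je^{-|j-k|/2}\omega_j$. By (8), for $k<k'$ and all $t$,

$$\big|Y_{[k,k')}(t)-\mathbf 1_{[k,k')}(t)Y(t)\big|\le\Omega_ke^{-|t-k|/2}+\Omega_{k'}e^{-|t-k'|/2}.\tag{20}$$

The sum $\Omega_1+\dots+\Omega_m$ has the form $\sum_jc_j\omega_j$, with $0\le c_j\le C$ and $\sum_jc_j\le Cm$. Hence $\mathbb Ee^{\Omega_1+\dots+\Omega_m}\le e^{Cm}$. With $m=\lceil s^{4/5}\rceil$ and $D=s^{2/5}$, it follows that

$$\mathbb P\Big(\min_{1\le k\le m}\Omega_k>D\Big)\le e^{-(D-C)m}=o(e^{-as}).$$

By stationarity and the pigeonhole principle, there are deterministic integers $k\in[1,m]$ and $k'\in[s-m,s-1]$ with

$$\mathbb P\big(v^\top Y>0\text{ on }[k,k'],\ \Omega_k\le D,\ \Omega_{k'}\le D\big)\ge\frac{e^{-as}}{2m^2}.$$

Now put $\ell=k'-k=s-o(s)$, $J=\lceil T/\ell\rceil$, and $I_q=[q\ell,(q+1)\ell)$ for $0\le q<J$. By (20), each event

$$E_q=\Big\{v^\top Y_{I_q}(t)\ge-D\big(e^{-|t-q\ell|/2}+e^{-|t-(q+1)\ell|/2}\big)\text{ for all }t\Big\}$$

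has probability at least $e^{-as}/(2m^2)$. For the half-lines $I_{-1}=(-\infty,0)$ and $I_J=[J\ell,\infty)$, define

$$E_{-1}=\{v^\top Y_{I_{-1}}(t)\ge-De^{-t/2}\text{ for }t\ge0\},\qquad E_J=\{v^\top Y_{I_J}(t)\ge-De^{-(J\ell-t)/2}\text{ for }t\le J\ell\}.$$

By (8), each has probability at least $\mathbb P(\Omega_0\le D)\ge1/2$.

Let $\psi(t)=\sum_{q=0}^Je^{-\beta|t-q\ell|}$. On $\bigcap_{q=-1}^JE_q$ we have $v^\top Y\ge-2D\psi$ on $[0,J\ell]$. Let $\tilde E_q$ be the event that $W$, with the drift $3Dw_v\psi$ subtracted, satisfies $E_q$. By Lemma A.2(b),

$$v^\top Y\ge D\psi\ge De^{-\beta\ell}\quad\text{on }[0,J\ell]\text{ whenever all }\tilde E_q\text{ occur}.\tag{21}$$

The event $\tilde E_q$ depends only on the increments of $W$ in $I_q$. Also $\int_{I_q}\psi^2\le C$, uniformly in $q$, $J$ and $\ell$. Since $D=o(\sqrt s)$, Lemma A.2(a) gives $\mathbb P(\tilde E_q)\ge\rho$ for all $q$, where $\rho=e^{-as-o(s)}$ does not depend on $J$.

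Apply Theorem 3.4 on $[0,J\ell]$ with $\delta=De^{-\beta\ell}/2$. Given the past at the left end of $I_q$, the probability that some $F_{ij}$ with $j\in I_q$ occurs is at most $C\ell\epsilon$. For $q=-1$ the same bound holds unconditionally. Choose $\epsilon$ so that $C\ell\epsilon\le\rho/2$.

Conditioning successively on the $J+2$ intervals shows that, with probability at least $(\rho/2)^{J+2}$, all $\tilde E_q$ occur and no $F_{ij}$ occurs. On that event, (21) gives $v^\top U_n>0$ on $[0,T]$, so $\theta^*\notin\mathcal H_n$. Therefore

$$\limsup_n\frac{\log(1/P_n)}T\le\frac{as+o(s)}\ell.$$

Letting $s\to\infty$ and then $a\downarrow\underline b$ completes the proof of (17). ∎

### A.6 Proof of Theorem 4.2

The bound $b\le3/16$ follows from (15). If $AS=SA$, every $v^\top Y$ has correlation $\varrho$, and Lemma A.1 gives $b=3/16$.

**Strict inequality when $AS\ne SA$.** In the eigenbasis $(e_k)$ of $A$, there are $k,l$ with $S_{kl}\ne0$ and $h=\log(\lambda_k/\lambda_l)\ne0$. Take $v=(e_k+\operatorname{sign}(S_{kl})e_l)/\sqrt2$ and $\xi=v^\top Y/\sqrt{v^\top\Gamma v}$. By (7), for some $w\in(0,1)$ the covariance of $\xi$ is

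$$\varrho_v(t)=(1-w)\varrho(t)+w\,\frac{\varrho(t+h)+\varrho(t-h)}{2\varrho(h)}=\varrho(t)\Big(1-w+\frac w{1-\tanh^2(h/2)\tanh^2(t/2)}\Big).$$

Write $x=|t|/2$ and $c_0=w\tanh^2(h/2)\in(0,1)$. Then $\varrho_v(t)\ge\varrho(t)(1+c_0\tanh^2x)$.

We compare $\xi$ with a slowed-down copy of the process in Lemma A.1. Take $x_0$ large, and put

$$\eta=\frac{c_0}{2(1+x_0)}\le\frac14,\qquad\sigma^2=4e^{-x_0/4}\le1.$$

For $x\le x_0$, the inequality $x\le(1+x)\tanh x$ gives

$$\log\frac{\varrho((1-\eta)t)}{\varrho(t)}\le\eta x\tanh x\le\frac{c_0}2\tanh^2x\le\log(1+c_0\tanh^2x).$$

In this range, both $\varrho_v(t)$ and $\varrho(t/2)$ are therefore at least $\varrho((1-\eta)t)$. For $x\ge x_0$, we have $\varrho((1-\eta)t)\le2e^{-x/4}\varrho(t/2)\le\sigma^2\varrho(t/2)/2$. In both cases,

$$\frac{\varrho_v(t)+\sigma^2\varrho(t/2)}{1+\sigma^2}\ge\varrho((1-\eta)t).$$

Let $\zeta$ be an independent centered Gaussian process with covariance $\varrho(t/2)$. Slepian's inequality and Lemma A.1 give

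$$\mathbb P(\xi+\sigma\zeta>0\text{ on }[0,s])\ge ce^{-3(1-\eta)s/16}.\tag{22}$$

It remains to remove $\sigma\zeta$. The process $\zeta$ is a Brownian moving average with kernel $e^{u/4}\exp(-e^{u/2})$. As in (8),

$$\zeta_i^*:=1+\sup_{[i,i+1]}|\zeta|\le1+C\sum_je^{-|i-j|/4}\omega_j',$$

where the $\omega_j'$ are i.i.d. with Gaussian tails. For integer $s$, Cauchy–Schwarz gives $\sum_{0\le i<s}(\zeta_i^*)^2\le2s+\sum_jc_j(\omega_j')^2$, with $0\le c_j\le C$ and $\sum_jc_j\le Cs$. By a Chernoff bound, this sum is at most $Cs$ outside an event of probability $e^{-s}$.

Off that event, the function $\psi(t)=\sigma e^\beta\sum_{0\le i<s}\zeta_i^*e^{-\beta|t-i|}$ dominates $\sigma\zeta$ on $[0,s]$ and satisfies $\|\psi\|_{L^2}\le C\sigma\sqrt s$. Apply (16) conditionally on $\zeta$, with the profile $\sqrt{v^\top\Gamma v}\,\psi$. The left side of (22) is then at most

$$e^{-s}+\exp\Big(-\big(\Lambda(p(s))-C\sigma\sqrt s\big)_+^2\Big).$$

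Letting $s\to\infty$ yields

$$\sqrt b\le\sqrt{3(1-\eta)/16}+C\sigma,$$

where $C$ does not depend on $x_0$. Since $\sigma/\eta\to0$ as $x_0\to\infty$, we conclude that $b<3/16$.

**The bound $b\ge1/(675d)$.** Fix any unit $v$, and again put $\xi=v^\top Y/\sqrt{v^\top\Gamma v}$. We have $\varrho(t)=\int e^{\mathrm izt}\operatorname{sech}(\pi z)\,dz$. By (7), $\xi$ has spectral density

$$f(z)=\operatorname{sech}(\pi z)\,\frac{|S^{1/2}A^{-1/2+\mathrm iz}v|^2}{2v^\top\Gamma v},\qquad\int f=1.$$

Each coordinate of $S^{1/2}A^{-1/2+\mathrm iz}v$ lies in the span $\mathcal V$ of the functions $z\mapsto\lambda_k^{\mathrm iz}$. This space is translation invariant and has dimension at most $d$.

We use a standard argument for such spaces; see Borwein and Erdélyi [2006]. Let $(P_k)$ be an orthonormal basis of $\mathcal V$ in $L^2[0,1/\pi]$. Some $z_0\in[0,1/\pi]$ satisfies $\sum_k|P_k(z_0)|^2\le\pi d$. Cauchy–Schwarz and translation invariance then give, for all $P\in\mathcal V$ and $z\in\mathbb R$,

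$$|P(z)|^2\le\pi d\int_{|y-z|\le1/\pi}|P(y)|^2dy.$$

In this integral $\operatorname{sech}(\pi z)\le e\operatorname{sech}(\pi y)$. Summing over coordinates shows that $\|f\|_\infty\le e\pi d$.

Consider $F=\int_0^s\max(-\xi(t),0)\,dt$, whose mean is $s/\sqrt{2\pi}$. By Cauchy–Schwarz and Plancherel, adding a drift $h$ to $W$ changes $F$ by at most $(2\pi s\|f\|_\infty)^{1/2}\|h\|_{L^2}$. Gaussian concentration gives

$$p_v(s)\le\mathbb P(F=0)\le\exp\Big(-\frac s{8\pi^2\|f\|_\infty}\Big)\le\exp\Big(-\frac s{8e\pi^3d}\Big).$$

This bound is uniform in $v$, and $8e\pi^3<675$.

**The order $1/d$ is attained.** All constants in this part are absolute. Take

$$A=\operatorname{diag}(e,e^2,\dots,e^d),\qquad S=A^{1/2}(\mathbf 1\mathbf 1^\top+d^{-1}\mathbf I_d)A^{1/2},\qquad v=\mathbf 1/\sqrt d.$$

By (7), $\sqrt2\,v^\top Y$ has the law of

$$\xi(t)=d^{-1/2}\Big(\sum_{k=1}^d\xi_1(t+k)+\xi_2(t)\Big),$$

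where $\xi_1,\xi_2$ are independent with covariance $\varrho$. Both $\varrho$ and $\varrho''$ decay exponentially. A sum of $m$ values of $\xi_1$, or of its derivative, at unit spacing therefore has variance at most $Cm$. Hence $1\le\operatorname{Var}\xi(t)\le C$, and for integers $j,j'\in[0,d]$ and $x,x'\in[0,1]$,

$$\|\xi(j+x)-\xi(j'+x')\|_2\le C\sqrt{|j-j'|/d}+C|x-x'|.$$

In this metric, $[0,d]$ is covered by $C\epsilon^{-3}$ balls of radius $\epsilon\le1$. Dudley's bound gives $\mathbb E\sup_{[0,d]}|\xi|\le C_2$.

For $t\in[0,d]$, choose an integer $j$ with $|j|\le d/2$ and $|t-d/2+j|\le1$. Keeping only the terms of lag $j$ gives $\operatorname{Cov}(\xi(t),\xi(d/2))\ge\varrho(1)/2$. Thus

$$\xi(t)=h(t)\,\xi(d/2)+\xi^\perp(t),\qquad c_2\le h(t)\le1,$$

where $\xi^\perp$ is independent of $\xi(d/2)$ and $\mathbb E\sup_{[0,d]}|\xi^\perp|\le2C_2$. It follows that

$$p_v(d)\ge\mathbb P\Big(\sup_{[0,d]}|\xi^\perp|\le4C_2\Big)\,\mathbb P\big(\xi(d/2)>4C_2/c_2\big)\ge c.$$

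The covariance of $\xi$ is nonnegative, so Slepian's inequality gives $p_v(md)\ge p_v(d)^m$. Hence $b(A,S)\le d^{-1}\log(1/c)$. ∎

### A.7 Proof of Corollary 5.1

Translate so that $\theta^*=0$, and put $\kappa=|\theta_0|+1$. Add the convex penalty $\frac12(|\theta|-\kappa-3)_+^2$ to $g$. Its gradient is Lipschitz, and its Hessian is at least $\mathbf I_d/2$ for $|\theta|\ge2(\kappa+3)$. The logistic Hessian $\nabla^2G$ is uniformly positive definite on bounded sets. The penalized problem therefore satisfies Assumptions 2.1–2.3, and it has $A=S$. By Theorems 4.1 and 4.2, its miss probability is $(\gamma_-/\gamma_+)^{3/16+o(1)}$, which exceeds $1/n$ for large $n$.

The two sweeps coincide unless some unpenalized run leaves the ball of radius $\kappa+3$. It suffices to show that this event has probability $o(1/n)$.

Fix a small $\gamma$. While $\kappa\le|\theta_k|\le\kappa+2$, the increments of $|\theta_k|^2/\gamma$ are bounded by $C$ and have conditional mean at most $-c$. Hence $\exp(c'|\theta_k|^2/\gamma)$ is a supermartingale in this annulus, for a small constant $c'>0$. Optional stopping and a union bound over entrance times give

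$$\mathbb P\Big(\max_{k\le n}|\theta_k(\gamma)|>\kappa+2\Big)\le ne^{-c/\gamma}.$$

For small rates, the logistic update maps are nonexpansive and the gradients are bounded. Thus $|\theta_k(\gamma)-\theta_k(\gamma')|\le Cn|\gamma-\gamma'|$ for $k\le n$. A union bound over $O(n)$ rates bounds the exit probability for the whole sweep by $Cn^2e^{-c/\gamma_+}$. This is $o(1/n)$ because $\gamma_+\log n\to0$. ∎
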